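# Four Sharp Error Rates for the Split Feasibility Deblurring of Semialgebraic Binary Images

Claude

*Autonomous unpublished manuscript*

**Abstract** Deblurring under the box constraint $0\le x\le 1$ is a *split feasibility problem* (SFP). We study the largest $L^1$ error $\omega(\delta)$ of its solutions at noise level $\delta$, when the true image is the indicator of a compact semialgebraic set in the interior of a $d$-dimensional image domain. The transfer function of the blur is assumed to be bounded away from zero near the origin and to decay at least like $\exp(-c|\xi|^\beta)$ with $\beta>1$, as for Gaussian and diffraction-limited blurs. Let $L=\log(1/\delta)$. We prove that $\log(1/\omega)$ has order $L$ exactly when one polynomial inequality defines the shape, and order $\sqrt L$ exactly when the shape is not blow-analytic. Two further sharp orders lie in between. Every analytic shape that is not defined by one polynomial inequality has order $L/\sqrt{\log L}$, and a class of singular shapes, which includes a superellipsoid, has order $L^{2/3}$. The classification is complete in the plane, and for smooth shapes in all dimensions. The upper error bounds also hold for the $\ell_1$-norm regularized SFP with any regularization parameter below a fixed power of $\delta$.

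## 1 Introduction

The *split feasibility problem* (SFP) of Censor and Elfving [9] asks for a point $x$ such that

$$x\in\mathcal C\quad\text{and}\quad Ax\in\mathcal Q, \tag{1.1}$$

where $\mathcal C$ and $\mathcal Q$ are closed convex sets and $A$ is linear. It is usually solved by the CQ algorithm [8]. He, Ling and Xu [13] gave a splitting algorithm for its $\ell_1$-norm regularization, which for an orthonormal transform $W$ reads

$$\min_{x\in\mathcal C}\ \frac12\|Ax-P_{\mathcal Q}Ax\|^2+\sigma\|Wx\|_1. \tag{1.2}$$

Their application is Gaussian deblurring, with Haar wavelets and a box $\mathcal C$. Following [10] and other work, they note that the box is particularly helpful for binary images, and they end by asking how $\sigma$ should be chosen. Both points lead to a more basic question: how accurately do the constraints (1.1) by themselves determine a binary image?

Let $\Omega=[-1,1]^d$ and $\mathcal C=\{x\in L^2(\Omega):0\le x\le1\}$, and let $A$ be a blur. For a shape $E\subset\Omega$, the quantity in question is

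$$\omega(\delta):=\sup\left\{\|x-1_E\|_{L^1}\ :\ x\in\mathcal C,\ \|Ax-A1_E\|\le\delta\right\}. \tag{1.3}$$

The closest earlier results concern shapes defined by one inequality. Lewis [18] studied superresolution in the Markov moment problem, and Putinar [22] proved Hölder stability from finitely many moments for principal semialgebraic sets. Mao [19] related exact recovery under a box constraint to the existence of a band-limited function with the sign pattern of the image. Other work assumes that the unknown is known to have an algebraic boundary of given degree [11,17] or to be convex [15]. The SFP has no such information.

In this paper we find the order of $\Lambda:=\log(1/\omega(\delta))$ in terms of $L:=\log(1/\delta)$. We assume that $E$ is a compact semialgebraic subset of the interior of $\Omega$ and that the blur satisfies (2.1) below. The classes in the following table are defined precisely in Sect. 2.

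| Shape | Order of $\Lambda$ |
|---|---|
| Algebraic: given on $\Omega$ by one polynomial inequality | $L$ |
| Analytic (given locally by one analytic inequality), but not algebraic | $L/\sqrt{\log L}$ |
| Blow-analytic (analytic after blowing up), with a mixed point | $L^{2/3}$ |
| Not blow-analytic | $\sqrt L$ |

The first and last rows are characterizations, in every dimension. In the plane, rows one, two and four cover all shapes. In $\mathbb R^3$, the four rows are realized, in order, by the convex bodies

$$\left\{\sqrt{q(u_1,u_2)}+u_3^2\le\tfrac14\right\},\qquad q=(u_1^2+u_2^2)^2,\quad u_1^4+u_2^4+\tfrac1{100},\quad u_1^4+u_2^4,\quad u_1^2+u_2^2. \tag{1.4}$$

The second body is smooth. It loses Hölder stability because another sheet of its boundary surface passes through $\Omega$, although that sheet is invisible in the image.

One case is not settled. For $d\ge3$, a blow-analytic shape might be neither analytic nor have a mixed point. For such shapes we prove only $L^{2/3}\lesssim\Lambda\lesssim L/\sqrt{\log L}$.

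Several tools come from elsewhere. Our sign approximations use Newman's geometric nodes [20]. The polynomial that gives the order $\sqrt L$ is essentially that of Beigel, Reingold and Spielman [4], and the matching obstruction is an analogue of Sherstov's threshold degree bound [25]. The sign patterns that obstruct a description by one inequality are familiar in real algebraic geometry [1,2]. The main new step is to measure the cost of a hypersurface that is an edge along one of its real parts and not along another. This gives the two intermediate orders.

Section 2 collects definitions and geometric facts. Section 3 proves the upper and lower error bounds and combines them in Theorem 3.1. Section 4 verifies the examples (1.4) and applies the results to (1.2). Section 5 concludes.

## 2 Preliminaries

Let $d\ge2$. Functions on $\Omega$ are extended by zero, $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$, and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. The blur is $Ax=\kappa*x\in L^2(\mathbb R^d)$, where $\kappa$ is real and, for some $\beta>1$,

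$$|\hat\kappa(\xi)|\ge c\quad(|\xi|\le c),\qquad |\hat\kappa(\xi)|\le C\exp(-c|\xi|^\beta)\quad(\xi\in\mathbb R^d). \tag{2.1}$$

The set $E\subset\operatorname{int}\Omega$ is compact and semialgebraic, with nonempty interior. We put $\chi:=2\cdot1_E-1$ on $\mathbb R^d$. Relations involving $\chi$ are understood almost everywhere.

Positive constants $c,C$ may depend on $E$, $\kappa$ and fixed auxiliary objects, but not on $\delta$. The symbols $\lesssim$ and $\asymp$ hide such constants, and $L$ is always sufficiently large. We fix a squarefree polynomial $P_0$ that vanishes on $\partial E$ and has $\|P_0\|_\infty\le1$.

**Definition 2.1** A *model* is a birational morphism $\pi:M\to\mathbb R^d$ from a nonsingular irreducible quasi-projective real variety. A *modification* is a model obtained by finitely many blow-ups with nonsingular centers. The identity is allowed.

Modifications are proper. Points of $M$ are real unless stated otherwise.

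**Definition 2.2** The shape $E$ is

- *algebraic* if $\chi=\operatorname{sign}p$ on $\Omega$ for a polynomial $p$;
- *analytic* if $\chi$ is locally the sign of a real analytic function;
- *blow-analytic* if $\chi\circ\pi$ is locally the sign of a real analytic function for some modification $\pi$.

Each property implies the next. The last term is borrowed from the theory of blow-analytic functions [5,16]. A semialgebraic domain with $C^\infty$ boundary is analytic [6, Chap. 8].

**Definition 2.3** An irreducible hypersurface $D$ in a model is *mixed* if it has nonsingular real points $a_0,a_1$ over $\operatorname{int}\Omega$ such that $\chi\circ\pi$ is constant near $a_0$ and is the sign of a local reduced equation of $D$ near $a_1$. If moreover $\pi(D)=\{z\}$, then $z$ is a *mixed point* of $E$.

We use three standard facts.

**(F1)** *Resolution* [14]. Any modification can be followed by further blow-ups so that the resulting modification $\pi$ has the following properties, for some nonzero multiple $P$ of $P_0$. It is an isomorphism over the complex set $\{P\ne0\}$. Each point of $M$ has local coordinates $v_1,\dots,v_d$, which are rational functions of $u\in\mathbb R^d$, in which $P\circ\pi$ is a unit times a monomial.

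We call such a $\pi$ a *resolution*. In these coordinates $\chi\circ\pi$ is constant on each orthant, and the Jacobian of $\pi$ is a unit times a monomial.

**(F2)** *Nash germs* ([3], [6, Chap. 8], [23]). The analytic germs at $z$ that are algebraic over $\mathbb R[u]$ form a factorial ring, whose irreducible elements remain irreducible as analytic germs. This ring is the henselization of the local ring at $z$. Thus each of its elements is a positive unit times $R_1(u,y(u))$, where $R_1$ is a polynomial and $y(u)$ is an analytic germ that is a simple root of a polynomial $R_0(u,\cdot)$ monic in $y$.

**(F3)** *Sublevel sets* [7]. For a nonzero polynomial $P$, the set $\{u\in\Omega:|P(u)|\le\varepsilon\}$ has measure at most $C\varepsilon^c$.

**Lemma 2.1** *If $E$ is not algebraic, then $\mathbb R^d$ contains a mixed hypersurface.*

*Proof* The set $\Sigma=\{P_0=0,\nabla P_0=0\}$ has dimension at most $d-2$, so $\operatorname{int}\Omega\setminus\Sigma$ is connected. Near a zero of $P_0$ in this set, $\chi$ is either constant or equal to $\pm\operatorname{sign}P_0$.

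Suppose that no irreducible factor of $P_0$ has zeros of both kinds. Let $p$ be the product of the factors with zeros of the second kind. Then $\chi\operatorname{sign}p$ is locally constant on $\operatorname{int}\Omega\setminus\Sigma$, so $E$ is algebraic. □

**Lemma 2.2** *If $E$ is blow-analytic, there is a resolution on which $\chi\circ\pi$ is locally of the form $\pm\operatorname{sign}v^\alpha$. If in addition $d=2$, then $E$ is analytic.*

*Proof* Apply (F1) to the modification in Definition 2.2. Locally, $\chi\circ\pi$ is constant on orthants and is the sign of a nonzero analytic function. The lexicographically least monomial of that function determines its sign on an open set that meets every orthant. This proves the first claim.

Let $d=2$ and fix $z$. By Puiseux's theorem, the zeros of $P_0$ near $z$, other than $z$, lie on finitely many branches. Each branch is the zero set of an irreducible analytic factor $f_i$ of $P_0$, and is an analytic arc through $z$. This arc lifts to an analytic arc in a coordinate axis of the resolution, and $\pi$ is an isomorphism over a punctured neighborhood of $z$.

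By the first claim, $\chi$ therefore jumps across both halves of the branch or across neither. Let $\varphi$ be the product of the $f_i$ for which it jumps. Then $\chi\operatorname{sign}\varphi$ is locally constant, and hence constant, on a punctured disc. □

An analytic shape need not be given locally by one polynomial inequality. The next lemma provides a substitute.

**Lemma 2.3** *Let $E$ be analytic and $z\in\Omega$. There are a square polynomial matrix $X$ and, near $z$, an analytic function $\varphi$ and analytic vectors $\mathbf e,\mathbf f$ such that*

$$\chi=\operatorname{sign}\varphi,\quad c|P_0|\le|\varphi|\le1,\quad X\mathbf e=\varphi\mathbf e,\quad X^\top\mathbf f=\varphi\mathbf f,\quad\langle\mathbf e,\mathbf f\rangle=1.$$

*Proof* By (F2), the distinct irreducible analytic factors $f_i$ of $P_0$ at $z$ can be taken to be Nash germs. Write $\chi=\operatorname{sign}(\psi\prod f_i^{n_i})$, with $\psi$ analytic and coprime to $P_0$.

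The sign of $\psi$ is locally constant off $\{P_0=0\}$, and also off $\{\psi=0\}$. The intersection of these two sets has codimension at least two, so the sign of $\psi$ is constant near $z$. Hence $\chi$ is the sign of the Nash germ $\pm\prod_{n_i\text{ odd}}f_i$, which divides $P_0$.

By (F2), multiplication by a positive unit turns this germ into $\varphi=R_1(u,y(u))$ with $|\varphi|\le1$. Let $Y(u)$ be the companion matrix of $R_0(u,\cdot)$, and put $X=R_1(u,Y(u))$. The simple eigenvalue $y(u)$ of $Y(u)$ has analytic right and left eigenvectors $\mathbf e,\mathbf f$ with $\langle\mathbf e,\mathbf f\rangle=1$. These have the required properties. □

## 3 Error Analysis

For $x\in\mathcal C$, we have $1_E-x=\chi h$ with $h=|x-1_E|$. Therefore

$$\omega(\delta)=\sup\left\{\int_\Omega h\ :\ 0\le h\le1,\ \|A(\chi h)\|\le\delta\right\}. \tag{3.1}$$

We call the functions $h$ in (3.1) *admissible*.

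### 3.1 Upper Bounds for the Error

We first convert a small residual into small moments.

**Lemma 3.1** *Let $h$ be admissible, and let $p$ be a polynomial with $\|p\|_\infty\le1$ and $\deg p\le L/(4\log L)$. Then $|\int p\chi h|\le e^{-L/2}$.*

*Proof* By Legendre expansion, the sum of the moduli of the coefficients of a polynomial of degree $n$ is at most $C^{n+1}$ times its $L^2$ norm on a fixed cube.

By (2.1), $\widehat{\chi h}$ has $L^2$ norm at most $C\delta$ on a small cube about the origin. On that cube, its Taylor polynomial of degree $n=\lceil L/\log L\rceil$ has error at most $C^n/n!=e^{-L+o(L)}$. The coefficients of this Taylor polynomial are therefore at most $e^{-L+o(L)}$.

For $|\alpha|\le L/(4\log L)$ we have $\alpha!\le e^{L/4}$, so $|\int u^\alpha\chi h|\le e^{-3L/4+o(L)}$. The moduli of the coefficients of $p$ sum to at most $e^{o(L)}$, and the claim follows. □

The next lemma allows a test polynomial to have the wrong sign near a hypersurface.

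**Lemma 3.2** *Fix a nonzero polynomial $P$ with $\|P\|_\infty\le1$. Let $K\ge1$, let $j$ be a positive integer, and let $g$ be a polynomial such that*

$$\|g\|_\infty\le1,\qquad \chi g\ge e^{-jK}\ \text{ on }\ \Omega\cap\{|P|\ge e^{-K}\}.$$

*If $(2j+2)K\le L/2$ and $\deg g+(2j+2)\deg P\le L/(4\log L)$, then $\omega(\delta)\le Ce^{-cK}$.*

*Proof* Put $p=P^{2j+2}g$. Where $|P|<e^{-K}$, we have $|p|\le e^{-(2j+2)K}$. Elsewhere $\chi p\ge0$, and $\chi p\ge e^{-(2j+1)K}$ where $|P|\ge e^{-K/2}$. For admissible $h$, Lemma 3.1 gives

$$\int_{|P|\ge e^{-K/2}}h\le e^{(2j+1)K}\left(e^{-L/2}+2^de^{-(2j+2)K}\right)\le Ce^{-K}.$$

The rest of $\Omega$ is controlled by (F3). □

**Proposition 3.1** *We always have $\Lambda\gtrsim\sqrt L$. Moreover, $\Lambda\gtrsim L^{2/3}$ if $E$ is blow-analytic, $\Lambda\gtrsim L/\sqrt{\log L}$ if $E$ is analytic, and $\Lambda\gtrsim L$ if $E$ is algebraic.*

*Proof* If $\chi=\operatorname{sign}p$ on $\Omega$, apply Lemma 3.2 with $g=P=p/\|p\|_\infty$, $j=1$ and $K=L/8$.

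For general $E$, there are nonzero polynomials $p_1,\dots,p_k$ with $\|p_i\|_\infty\le1$ whose sign vector $\epsilon\in\{\pm1\}^k$ determines the value $\chi_\epsilon\in\{\pm1\}$ of $\chi$. Put $P=\prod p_i$ and

$$T(t)=\prod_{l=0}^{\lceil K/\log2\rceil}\left(\frac{t+2^{-l}}2\right)^{2k},\qquad g=2^{-k}\sum_\epsilon\chi_\epsilon\prod_{i=1}^kT(\epsilon_ip_i).$$

If $e^{-K}\le t\le1$, then some node satisfies $2^{-l}\le t\le2^{1-l}$. Thus $0\le T(-t)\le9^{-k}T(t)$, and also $T(t)\ge e^{-CK^2}$. Where $|P|\ge e^{-K}$, the term with the true sign vector dominates, so $\chi g\ge e^{-CK^2}$. Lemma 3.2 applies with $j\le CK$ and $K=c\sqrt L$.

The two remaining cases are treated together. Let $m\ge r\ge1$ be integers with $m$ large, and put $K=mr$ and $\lambda_l=e^{-lm}$. For fixed $c_0>0$, the node nearest to $t$ on a logarithmic scale gives

$$s(t):=\sum_{l=0}^r\frac{\lambda_lt}{t^2+\lambda_l^2}\ge ce^{-m},\qquad c_0e^{-K}\le t\le1. \tag{3.2}$$

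Let $\pi$ be the identity in the analytic case, and the resolution of Lemma 2.2 in the blow-analytic case.

*Step 1: local approximants.* We claim that each point of $\pi^{-1}(\Omega)$ has a neighborhood $U$ and a nonzero polynomial $P_U$ with $\|P_U\|_\infty\le1$, both independent of $m$ and $r$, for which there is a rational function $S$ with

$$\chi S\ge e^{-2m}\ \text{ on }\ \Omega\cap\pi(U)\cap\{|P_U|\ge e^{-K}\},\qquad\|S\|_\infty\le e^{Cm}. \tag{3.3}$$

Its numerator and denominator have degree at most $Cm$, and its denominator lies between $e^{-CrK}$ and $e^{Cr}$ on $\Omega$.

In the blow-analytic case, $\chi$ is the sign of a rational function on $\pi(U)$. It is therefore the sign of a polynomial $P_U$ there, and we take $S=s(P_U)$.

In the analytic case, use Lemma 2.3 with $P_U=P_0$, and put $H_l=(X^\top X+\lambda_l^2I)^{-1}$. The singular value decomposition shows that $\lambda_lXH_l$ has operator norm at most $1/2$ everywhere. Near $z$, we have $\langle\mathbf f,XH_l\mathbf f\rangle=\varphi\langle\mathbf f,H_l\mathbf f\rangle$, and the Cauchy–Schwarz inequality gives

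$$1=\langle\mathbf e,\mathbf f\rangle^2\le\langle\mathbf f,H_l\mathbf f\rangle\langle\mathbf e,H_l^{-1}\mathbf e\rangle=\langle\mathbf f,H_l\mathbf f\rangle(\varphi^2+\lambda_l^2)|\mathbf e|^2.$$

By (3.2), it follows that $\chi\sum_l\lambda_l\langle\mathbf f,XH_l\mathbf f\rangle\ge ce^{-m}$ near $z$ wherever $|P_0|\ge e^{-K}$.

A Taylor polynomial $\tilde{\mathbf f}$ of degree at most $Cm$ approximates $\mathbf f$ within $e^{-3m}$ on a small fixed ball $U$, and is bounded by $e^{Cm}$ on $\Omega$. Hence

$$S=\sum_{l=0}^r\lambda_l\langle\tilde{\mathbf f},XH_l\tilde{\mathbf f}\rangle$$

satisfies (3.3). Its denominator $\prod_l\det(X^\top X+\lambda_l^2I)$ has the claimed bounds.

*Step 2: gluing.* There is a continuous injection $\iota$ of $M$ into a Euclidean space whose components are rational functions. To obtain one, embed $M$ in a projective space and apply $[y]\mapsto yy^\top/|y|^2$. If $\pi$ is the identity, let $\iota$ be the identity.

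For a point $a$ with neighborhood $U$, a suitable power of a constant multiple of $1-c|\iota-\iota(a)|^2$ is a function $\theta\ge0$ on $\pi^{-1}(\Omega)$ with $\theta(a)>e$ and $\theta\le1$ off $U$. Finitely many sets $\{\theta_i>e\}$ cover the compact set $\pi^{-1}(\Omega)$. Let $U_i$ and $S_i$ be the corresponding neighborhoods and approximants.

Regard the $\theta_i$ as rational functions on $\mathbb R^d$, with a common denominator $V$ such that $\|V\|_\infty\le1$. In the analytic case, $V=1$. For a large fixed integer $k$, put

$$P=V\prod_iP_{U_i},\qquad G=\sum_i\theta_i^{km}S_i.$$

Consider a generic point of $\Omega$ with $|P|\ge e^{-K}$. The terms for which its preimage lies in $U_i$ have the sign of $\chi$, and one of them has modulus at least $e^{(k-2)m}$. Every other term has modulus at most $e^{Cm}$, with $C$ independent of $k$. Thus $\chi G\ge1$.

Multiply $G$ by $V^{2km}$ and by the denominators of all the $S_i$. The result is a polynomial $g_0$ with

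$$\deg g_0\le Cm,\qquad\|g_0\|_\infty\le e^{Cm},\qquad\chi g_0\ge|V|^{2km}e^{-CrK}\ \text{ where }|P|\ge e^{-K}.$$

In Lemma 3.2 we can therefore take $g=g_0/\|g_0\|_\infty$, with $j\le Cm$ in general and $j\le Cr$ when $V=1$.

In the blow-analytic case choose $m=r=\lfloor cL^{1/3}\rfloor$. In the analytic case choose $m=\lfloor cL/\log L\rfloor$ and $r=\lceil\sqrt{\log L}\rceil$. For small $c$ the conditions of Lemma 3.2 hold, and $K=mr$ has the required order. □

### 3.2 Lower Bounds for the Error

Put $\gamma=\beta/(\beta-1)$. A *test function* is an entire function $F$ on $\mathbb C^d$ that is real on $\mathbb R^d$ and satisfies $|F(\zeta)|\le C\exp(L+C|\zeta|^\gamma)$, for a sufficiently large fixed $C$. Define

$$J(F):=\int_\Omega(1-\chi F)_+.$$

**Lemma 3.3** *If $\|w\|\le e^L$, then $A^*w$ extends to a test function. Moreover,*

$$\omega(\delta)\ge\min\{1,\ \inf_FJ(F)\},$$

*where $F$ ranges over the test functions. On any fixed complex ball, a test function is bounded by $e^{2L}$ and is within $1$ of a polynomial of degree at most $\lceil2\gamma L/\log L\rceil$.*

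*Proof* The first claim follows from Fourier inversion, the Cauchy–Schwarz inequality and (2.1). The set $\{0\le h\le1\}$ is weakly compact, so the minimax theorem applied to (3.1) gives

$$\omega(\delta)=\sup_{0\le h\le1}\inf_w\left\{\int h+\delta\|w\|-\langle A^*w,\chi h\rangle\right\}=\inf_w\left\{\delta\|w\|+J(A^*w)\right\}.$$

The last expression in braces exceeds $1$ if $\|w\|>e^L$. This proves the second claim.

The bound $e^{2L}$ is immediate. Cauchy's estimates at radius $n^{1/\gamma}$ bound the Taylor remainder of order $n$ on a fixed ball by $\exp(L+O(n)-\gamma^{-1}n\log n)$. For the stated degree this is $e^{-L+o(L)}$. □

We shall look for scales at which one term of a power series outweighs all the others. This property is known as lopsidedness [21]. Fix $B\ge100$ so large that

$$\sum_{\alpha\in\mathbb Z^d\setminus\{0\}}(2^d/B)^{\max_i|\alpha_i|}<1. \tag{3.4}$$

**Proposition 3.2** *Let $\Phi$ be an analytic map from a neighborhood of $0\in\mathbb R^d$ into $\Omega$. Suppose that it is injective outside a null set and that its Jacobian is a unit times a monomial. If $\chi\circ\Phi$ is constant on each orthant but is not of the form $\pm\operatorname{sign}v^\alpha$, then $\Lambda\lesssim\sqrt L$.*

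*Proof* After rescaling, $\Phi$ is holomorphic near the closed unit polydisc and the hypotheses hold on the real unit cube. For a test function $F$, write $F\circ\Phi=\sum c_\alpha v^\alpha$, so that $|c_\alpha|\le e^{2L}$. Put $N=\lceil2\sqrt{dL}\rceil$. We show that $J(F)\ge e^{-CN}$.

For $k\in\{N,\dots,2N+1\}^d$, let

$$\mu(k)=\max_\alpha|c_\alpha|B^{-\langle\alpha,k\rangle},\qquad R_k=\{v:B^{-k_i}\le|v_i|\le2B^{-k_i}\text{ for all }i\}.$$

The image of each of the $2^d$ boxes that form $R_k$ has measure at least $e^{-CN}$. If $\mu(2N,\dots,2N)<2^{-d-1}$, then $|F\circ\Phi|<1/2$ on $R_{(2N+1,\dots,2N+1)}$, and we are done.

Otherwise, label each point $k$ of the grid $\{N,\dots,2N\}^d$ with the lexicographically least maximizer $\alpha$. The bound $2^{-d-1}\le e^{2L}B^{-|\alpha|N}$ gives $|\alpha|\le L/N$.

Along a grid line in direction $i$, the entry $\alpha_i$ is nonincreasing. The label changes only when $\alpha_i$ does, because terms with the same $\alpha_i$ are rescaled by the same factor. Hence at most $2d(N+1)^{d-1}L/N<(N-1)^d$ grid points have a neighbor with a different label. Some interior point $k$ thus has the same label $\alpha$ as all its neighbors.

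Comparison at these neighbors gives

$$|c_{\alpha'}|B^{-\langle\alpha',k\rangle}\le B^{-\max_i|\alpha_i'-\alpha_i|}\mu(k)\quad\text{for all }\alpha'.$$

By (3.4), $F\circ\Phi$ has the sign of $c_\alpha v^\alpha$ on $R_k$. By hypothesis, $\chi F<0$ on the image of one of the boxes. Lemma 3.3 completes the proof. □

We now fix a mixed hypersurface $D$ and a real rational function $\tau$ that vanishes to first order along it. Since $D$ has a nonsingular real point, it is irreducible over $\mathbb C$.

Let $D^\circ$ be a nonempty Zariski open set of nonsingular complex points of $D$ at which $\tau$ is a local equation of $D$ and the Jacobian of $\pi$ is a unit times a power of $\tau$. This set is connected. After moving $a_0$ and $a_1$ slightly along $D$, we may assume that it contains them.

At each point of $D^\circ$, complete $\tau$ to local coordinates $(t,\tau)$ by regular functions, which we take to be real at $a_0$ and $a_1$. Let $\Phi_\nu$ denote $\pi$ in the coordinates centered at $a_\nu$, for $\nu=0,1$. After rescaling, $\Phi_\nu$ is holomorphic near the closed unit polydisc and maps the real unit cube into $\Omega$. On this cube we may take

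$$\chi\circ\Phi_\nu(t,\tau)=\pm(\operatorname{sign}\tau)^\nu. \tag{3.5}$$

Let $\|g\|_I$ be the mean of $|g|$ over $I=[-1/2,1/2]^{d-1}$. The following estimate is a Bernstein inequality for algebraic functions, of the kind studied in [24]. We prove it by the classical length–area method [12].

**Lemma 3.4** *There are $\tau_0,C>0$ such that, for every polynomial $p$ of degree at most $n$, $n\ge1$, and all complex $\tau$ with $|\tau|\le\tau_0$,*

$$\|p\circ\Phi_\nu(\cdot,\tau)\|_I\le e^{Cn}\|p\circ\Phi_{1-\nu}(\cdot,\tau)\|_I,\qquad\nu=0,1.$$

*Proof* First let $f$ be holomorphic in the unit disc and take each value at most $k$ times. Let $M_1<M_2$ be its maximum moduli at fixed radii $r_1<r_2<1$, and put $T=\log(M_2/M_1)$.

Take $\lambda\in(M_1,M_2)$. Either the level set $\{|f|=\lambda\}$ meets every circle of radius in $(r_2,1)$, or $|f|>\lambda$ on one such circle. In the second case the level set meets every ray outside the disc of radius $r_1$. In both cases its length is at least $c$. The coarea formula and the Cauchy–Schwarz inequality on $R=\{M_1<|f|<M_2\}$ give

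$$(cT)^2\le\left(\int_R|f'/f|\right)^2\le C\int_R|f'/f|^2\le CkT.$$

Thus $M_2\le e^{Ck}M_1$.

Now consider $p\circ\pi$ in one of the coordinate polydiscs. Fix $\tau$ and restrict $t$ to a complex line. The resulting function is constant or takes each value at most $Cn$ times. Indeed, the preimages of a value are isolated solutions, on a fixed affine part of $M$, of equations of bounded degree and one equation of degree at most $Cn$, so Bézout's inequality applies.

Apply the first estimate along chains of discs. On each slice $\tau=\text{const}$, the supremum of $|p\circ\pi|$ over a fixed compact set is then at most $e^{Cn}$ times its supremum over any ball of fixed radius in that set.

Cover a path from $a_0$ to $a_1$ in $D^\circ$ by finitely many charts. They share the coordinate $\tau$, so for small $\tau$ consecutive slices overlap in sets that contain balls of fixed radius. The suprema of $|p\circ\Phi_0(\cdot,\tau)|$ and $|p\circ\Phi_1(\cdot,\tau)|$ on the unit polydisc $\Delta$ therefore agree within a factor $e^{Cn}$.

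Finally, for $g$ holomorphic near $\bar\Delta$ and a fixed $\vartheta\in(0,1)$,

$$\sup_{\Delta/2}|g|\le C\|g\|_I^\vartheta\,\big(\sup_\Delta|g|\big)^{1-\vartheta}.$$

This follows by using Cauchy's gradient estimate to bound $\sup_I|g|$, and then the two-constants theorem in each variable. For $g=p\circ\Phi_\nu(\cdot,\tau)$ we also have $\sup_\Delta|g|\le e^{Cn}\sup_{\Delta/2}|g|$. Hence $\sup_\Delta|g|\le e^{Cn}\|g\|_I$, and the lemma follows. □

The idea of the next proof is as follows. By (3.5), a good test function must behave like an even power of $\tau$ near $a_0$ and like an odd power near $a_1$. Lemma 3.4 prevents this from continuing over many scales unless the exponents change, and the growth bound limits how often they can change.

**Proposition 3.3** *If some model contains a mixed hypersurface, then $\Lambda\lesssim L/\sqrt{\log L}$. If $E$ has a mixed point, then $\Lambda\lesssim L^{2/3}$.*

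*Proof* Let $F$ be a test function, and let $n,N$ be positive integers with

$$C_1nL\le N^2\le L^2, \tag{3.6}$$

where $C_1$ is a large constant. Assume that $F$ is within $1$ of a polynomial of degree at most $n$ on the sets $\Phi_\nu(I\times\{\tau\in\mathbb C:|\tau|\le B^{-N}\})$. We claim that $J(F)\ge e^{-CN}$.

For $\tau>0$, put

$$b_\nu(\tau)=\sum_\pm\big\|(1-\chi F)_+\circ\Phi_\nu(\cdot,\pm\tau)\big\|_I,\qquad I_k=[B^{-k},2B^{-k}].$$

If $b_\nu>1/2$ on all of $I_k$ for some $\nu$ and some $N\le k\le2N+1$, then the claim follows by a change of variables. Assume instead that, for each $\nu$, each of these intervals contains a point with $b_\nu\le1/2$. We derive a contradiction.

*Step 1: the dominant exponents rarely change.* Write $F\circ\Phi_\nu=\sum_if_{\nu,i}(t)\tau^i$, and put

$$c_{\nu,i}=\|f_{\nu,i}\|_I\le e^{2L},\qquad\mu_\nu(k)=\max_ic_{\nu,i}B^{-ik}.$$

Let $i_\nu(k)$ be the least maximizer. At a point of $I_{2N+1}$ with $b_\nu\le1/2$, we have

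$$\tfrac12\le\|F\circ\Phi_\nu(\cdot,\tau)\|_I\le2\mu_\nu(2N).$$

Hence $\mu_\nu(k)\ge1/4$ and $i_\nu(k)\le L/N$ for $N\le k\le2N$.

Both exponents are nonincreasing in $k$, so the pair $(i_0,i_1)$ changes at most $2L/N$ times. It is therefore constant on a run of at least $N^2/(3L)$ consecutive values of $k$. For $k$ interior to this run, comparison at $k\pm1$ gives $c_{\nu,i}B^{-ik}\le B^{-|i-i_\nu|}\mu_\nu(k)$. Consequently,

$$\sum_{i\ne i_\nu}c_{\nu,i}\tau^i\le\tfrac1{10}\,c_{\nu,i_\nu}\tau^{i_\nu},\qquad\tau\in I_k. \tag{3.7}$$

*Step 2: the two exponents differ.* Suppose that $i_\nu\not\equiv\nu\pmod2$. By (3.5), for each $t$ the dominant term contributes $-|f_{\nu,i_\nu}(t)|\tau^{i_\nu}$ to $\chi F$ at one of the points $(t,\pm\tau)$. Then (3.7) gives $b_\nu\ge1$ throughout $I_k$, contrary to our assumption. So $i_0$ is even and $i_1$ is odd. On the run, $\log(\mu_0/\mu_1)$ is therefore affine in $k$, with slope of modulus at least $\log B$.

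*Step 3: the two sizes are comparable.* For interior $k$, Cauchy's formula, Lemma 3.4 and (3.7) give

$$\mu_\nu(k)\le\max_{|\tau|=B^{-k}}\|F\circ\Phi_\nu(\cdot,\tau)\|_I\le1+e^{Cn}\big(1+2\mu_{1-\nu}(k)\big).$$

Since $\mu_{1-\nu}(k)\ge1/4$, we obtain $|\log(\mu_0/\mu_1)|\le Cn$. By Step 2, the run has length at most $Cn$. This contradicts (3.6) for large $C_1$, and proves the claim.

By Lemma 3.3 we may always take $n=\lceil2\gamma L/\log L\rceil$ and $N=\lceil\sqrt{C_1nL}\rceil$. This gives the first assertion.

If $\pi(D)=\{z\}$, the sets on which $F$ must be approximated lie within distance $CB^{-N}$ of $z$. There, the Taylor polynomial at $z$ of degree $n=\lceil L/N\rceil$ has error at most $Ce^L(CB^{-N})^{n+1}\le1$. Condition (3.6) now holds with $N=\lceil(2C_1L^2)^{1/3}\rceil$. This gives the second assertion. □

### 3.3 The Main Theorem

**Theorem 3.1** *Let the blur satisfy (2.1), and let $E\subset\operatorname{int}\Omega$ be compact and semialgebraic with nonempty interior. Put $L=\log(1/\delta)$ and $\Lambda=\log(1/\omega(\delta))$. The following hold as $\delta\to0$.*

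1. *If $E$ is algebraic, then $\Lambda\asymp L$. Otherwise $\Lambda\lesssim L/\sqrt{\log L}$.*
2. *If $E$ is analytic but not algebraic, then $\Lambda\asymp L/\sqrt{\log L}$.*
3. *If $E$ is blow-analytic, then $\Lambda\gtrsim L^{2/3}$. If it also has a mixed point, then $\Lambda\asymp L^{2/3}$.*
4. *If $E$ is not blow-analytic, then $\Lambda\asymp\sqrt L$.*

*For $d=2$, every shape that is not analytic has $\Lambda\asymp\sqrt L$.*

*Proof* All lower bounds for $\Lambda$ are in Proposition 3.1. The constant function $h=c\delta$ is admissible, so $\Lambda\lesssim L$. Lemma 2.1 and Proposition 3.3 give the other upper bounds in the first three statements.

If $E$ is not blow-analytic, then any resolution has a point near which $\chi\circ\pi$ is not of the form $\pm\operatorname{sign}v^\alpha$. This point lies over $\partial E\subset\operatorname{int}\Omega$, so Proposition 3.2 applies. The planar statement follows from Lemma 2.2. □

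*Remark 3.1* The theorem gives two gaps in every dimension. No semialgebraic shape has an order strictly between $L/\sqrt{\log L}$ and $L$, or strictly between $\sqrt L$ and $L^{2/3}$.

*Remark 3.2* The supremum (1.3) is unchanged if $x$ is required to be binary. Indeed, for admissible $h$ and $0<\lambda<1$, the function $\lambda h$ is a weak limit of indicators. These are eventually admissible because $A$ is compact.

Consequently, any reconstruction method that receives the datum $A1_E$ has error at least $\omega(\delta)/3$ for some binary image consistent with that datum at noise level $\delta$. This does not limit methods that know the shape to belong to a given parametric family.

*Remark 3.3* Proposition 3.1 uses only the first condition in (2.1). The upper error bounds thus hold for every $\kappa\in L^1\cap L^2$ with nonzero integral, including a truncated Gaussian.

## 4 Examples and Application to $\ell_1$-norm Regularization

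We first check the four bodies in (1.4). The first is a ball, so $\Lambda\asymp L$.

The second is analytic. Its boundary lies in the zero set of

$$u_1^4-\left[(u_3^2-\tfrac14)^2-u_2^4-\tfrac1{100}\right].$$

The bracket is monic in $u_3$ and has simple roots at $u_2=0$, so it is squarefree. The whole polynomial is then irreducible by Eisenstein's criterion. Its zero set is mixed, with $a_1=(0,0,\sqrt{0.15})$ and $a_0=(0,0,\sqrt{0.35})$. Hence $\Lambda\asymp L/\sqrt{\log L}$. The same argument applies to the planar shape obtained by setting $u_2=0$.

The third body is a superellipsoid, built from the classical arc-analytic function $\sqrt{u_1^4+u_2^4}$; see [5]. It is blow-analytic, because blowing up the line $u_1=u_2=0$ turns this function into $s^2\sqrt{1+v^4}$ in both charts.

To find a mixed point, consider the model

$$M=\left\{w^2=1+v^4+sy,\ \ \tfrac14-u_3^2=s^2w,\ \ wu_3\ne0\right\},\qquad\pi=(s,sv,u_3).$$

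It has local coordinates $(s,v,y)$. The hypersurface $D=\{s=0,u_3=1/2\}$ is irreducible and is mapped to the pole $(0,0,1/2)$. We have $\chi\circ\pi=\operatorname{sign}(w-\sqrt{1+v^4})$. This equals $\operatorname{sign}(sy)$ where $w>0$, and $-1$ where $w<0$. The pole is therefore a mixed point, and $\Lambda\asymp L^{2/3}$.

For the fourth body, put

$$\Phi(s,v,y)=\left(s,\ sv,\ \sqrt{\tfrac14-s\big(y+\sqrt{1+v^2}\big)}\right).$$

Its Jacobian is a unit times $s^2$. Near the origin, $\chi\circ\Phi=1$ exactly when $s>0$ and $y>0$. Propositions 3.1 and 3.2 give $\Lambda\asymp\sqrt L$.

We now return to (1.2), with $W$ the orthonormal Haar transform on $\Omega$.

**Corollary 4.1** *Let $\mathcal Q$ be a nonempty closed convex subset of the ball of radius $\delta$ about $A1_E$, and let $0\le\sigma\le1$. If $x\in\mathcal C$ minimizes (1.2) up to an objective error $\eta\ge0$, then*

$$\|x-1_E\|_{L^1}\le\omega\left(C\big(\delta+\sigma^{2/(d+4)}+\sqrt\eta\big)\right).$$

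*In particular, the upper error bounds of Theorem 3.1 hold for $x$ whenever $\sigma,\eta\le\delta^a$ for a fixed $a>0$, with constants that also depend on $a$.*

*Proof* Let $x_j\in\mathcal C$ be obtained by averaging $1_E$ over the $2^{jd}$ dyadic cubes of level $j$. The Cauchy–Schwarz inequality gives $\|Wx_j\|_1\le C2^{jd/2}$. Since $x_j-1_E$ has mean zero on each cube and $\nabla\kappa\in L^2$, we also have $\|A(x_j-1_E)\|\le C2^{-j}$.

Choose $2^j\asymp\sigma^{-2/(d+4)}$, or use $1_E$ itself if $\sigma=0$. The optimal value of (1.2) is then at most $C(\delta^2+\sigma^{4/(d+4)})$. The result follows from $\|A(x-1_E)\|\le\operatorname{dist}(Ax,\mathcal Q)+\delta$. □

These bounds require no tuning of $\sigma$ and no early stopping. Without the box, the model behaves very differently, even for exact data.

**Proposition 4.1** *Suppose that $E$ has a smooth piece of boundary across which $\chi$ jumps and whose normal is not parallel to a coordinate axis. Fix $R>0$. For all small $\sigma>0$ and all $b$ with $\|b\|\le R$, every minimizer $x$ of $\frac12\|Ax-b\|^2+\sigma\|Wx\|_1$ over $L^2(\Omega)$ satisfies*

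$$\|x-1_E\|_{L^1}\ge c/\log^2(1/\sigma).$$

*Proof* In this proof, put $L=\log(R/\sigma)$, $w=(b-Ax)/\sigma$ and $F=A^*w$. Comparison with $x=0$ gives $\|w\|\le e^L$. By optimality, all Haar coefficients of $F$ lie in $[-1,1]$, and a coefficient of $x$ vanishes unless the corresponding coefficient of $F$ is $\pm1$.

Lemma 3.3 and Markov's inequality give $\|\nabla F\|_\infty\le CL^2(1+\|F\|_\infty)$. The averages of $F$ over cubes of level $j$ have modulus at most $C2^{jd/2}$. Hence

$$\|F\|_\infty\le C2^{jd/2}+C2^{-j}L^2(1+\|F\|_\infty).$$

Taking $2^j$ to be a large multiple of $L^2$, we get $\|F\|_\infty\le CL^d$ and $\|\nabla F\|_\infty\le CL^{d+2}$. The coefficients of $F$ at level $j$ are thus at most $C2^{-j(d+2)/2}L^{d+2}$, which is less than $1$ once $2^j\ge CL^2$. So $x$ is constant on the cells of a dyadic grid of mesh $\rho\asymp L^{-2}$.

On a small compact part of the given boundary piece, the points within $\varepsilon\rho$ of the grid hyperplanes have relative area $O(\varepsilon)$. For a small fixed $\varepsilon$, there are therefore at least $c\rho^{1-d}$ disjoint balls of radius $\varepsilon\rho$ that are centered on the boundary and each lie in one cell. Each ball contributes at least $c\rho^d$ to the error. □

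For example, take $\mathcal Q=\{b\}$ and $\sigma=\delta$. For the shapes in Proposition 4.1, the error of (1.2) is at most $Ce^{-c\sqrt L}$ with the box, and at least $cL^{-2}$ without it.

## 5 Conclusions

For blurs satisfying (2.1), the accuracy of the box-constrained SFP at a semialgebraic binary image is governed by how the shape can be described by one inequality. We have characterized the best and the worst order in every dimension, found two sharp intermediate orders, and obtained a complete classification in the plane and for smooth shapes. The upper error bounds carry over to the $\ell_1$-norm regularized model for all sufficiently small $\sigma$.

The results are asymptotic and concern a continuous model in which the whole blurred image is observed. We have not tracked the dependence of the constants on the shape. For $d\ge3$, it remains open to determine the order for blow-analytic shapes that are not analytic and have no mixed point, and to decide whether further orders occur among them.
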